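# Computing Adaptive Robust Control Contraction Metrics: Unconditional Lower Bounds in the Number of Unmatched Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gessow and Lopez obtain transient bounds in adaptive control from a contraction metric whose logarithmic gradient in the unknown parameters is bounded. The search for this metric is convex. We show that, at a prescribed contraction rate, it is nevertheless intractable in the worst case. The hard plants are linear, have $p$ parameters, $3p+1$ states and coefficients in $\{0,\pm1,\pm2\}$, and are controllable at every parameter value. For some $c>0$, no deterministic algorithm decides in time $O(2^{cp})$ whether a given gradient bound is attainable, even if nonquadratic Lyapunov functions are admitted. Approximating the best bound for a metric within a factor $1+p^{-\eta}$ is EXPTIME-hard for each fixed $\eta\in(0,1]$. Neither statement needs an unproved hypothesis. Moreover, it is PSPACE-hard to tell whether the best bound is at most $1$ or at least $2^{2^{p/3}}$.

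## I. Introduction

An adaptive controller with guaranteed transients is useful only if its certificate can be computed. Control contraction metrics [2] are attractive because they are defined by convex inequalities. With unmatched uncertainty, the metric generally has to depend on the unknown parameters [3], so it changes whenever the estimate does. Gessow and Lopez [1] handle this with one more convex inequality, which bounds the logarithmic parameter gradient of the metric by a constant $\mu$. Their *adaptive robust control contraction metric* (arccm) permits adaptation at speeds below $\lambda/(p\mu)$, where $\lambda$ is the contraction rate and $p$ the number of parameters. They enforce the conditions on a grid over two parameters and leave high-dimensional computation to future work. Gridding remains a standard tool for parameter-dependent inequalities [4], and its cost is exponential in $p$. We ask whether that cost can be avoided.

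The closest published lower bounds that we know are NP-hardness results for robust nonsingularity and stability [5], [6] and for parameter-varying and switched systems [7], [8]; see the survey [9]. They exclude efficient algorithms only if P $\ne$ NP, and some problems of this kind admit efficient constant-factor approximations [10]. The gradient condition is also an instance of Lipschitz selection, for which finiteness principles [11] and efficient algorithms for explicitly listed planar constraints [12] are known. None of these results determines the complexity of the arccm conditions.

The main contribution of this paper is a proof that exponential dependence on $p$ is unavoidable for deterministic algorithms at a prescribed rate. We also show that polynomial time is impossible when all input numbers are polynomially bounded and the required relative accuracy is only $p^{-\eta}$. Even a doubly exponential loss in $\mu$ leaves a PSPACE-hard problem. The proofs borrow three ideas: encoding combinatorial constraints by a loss of rank [5], [6], writing computations as linear inequalities [13], and describing game strategies by realization weights [14]. The new ingredient is that a nearly saturated gradient condition carries numerical values between distant parameters. The metric then stores an exponentially long computation.

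*Notation:* As in [1], $|\cdot|$ is the $\ell_1$ norm and $\mathcal S^n_+$ is the set of positive definite matrices. Lipschitz constants refer to $|\cdot|$. Euclidean and spectral norms are written $\|\cdot\|$, and $\|\xi\|_X^2=\xi^\top X\xi$.

## II. Problem Formulation and Preliminaries

Consider the plant
$$\dot x=A_\theta x+Bu,\qquad A_\theta=A_0+\sum_{i=1}^p\theta_iA_i,\qquad \theta\in\Theta=[-1,1]^p, \tag{1}$$
with rational matrices. Time is scaled so that the prescribed rate is $\lambda=1$. Let $\Pi$ be the orthogonal projector onto $\ker B^\top$. We work with the dual metric and keep the labels of [1].

**Definition 1.** An *arccm with constant $\mu$* is a $C^1$ map $W:\Theta\to\mathcal S^n_+$ such that
$$\Pi\,(A_\theta W_\theta+W_\theta A_\theta^\top+2W_\theta)\,\Pi\preceq0, \tag{C1}$$
$$-\mu W_\theta\preceq\nabla_{\theta_i}W_\theta\preceq\mu W_\theta,\qquad i=1,\dots,p. \tag{C3}$$
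It is *$\kappa$-regular* if $I\preceq W_\theta\preceq\kappa I$ and the left side of (C1) is at most $-\Pi$. The infimum of the constants of all arccms is $\mu^*$.

*Remark 1.* For (1), this is equivalent to the definition in [1]. The term $BY+Y^\top B^\top$ used there ranges over all symmetric $S$ with $\Pi S\Pi=0$, so projection eliminates it. The derivative along the flow and the robustness term $\Delta^\top\Delta$ vanish at $(x,u)=(0,0)$. A state-dependent arccm therefore yields one of ours by evaluation at the origin. Conversely, ours satisfies the conditions of [1], with the Killing condition (C2) holding trivially. If the robustness term is given the opposite, more demanding sign, regular metrics still qualify on any bounded set of states once the robustness gain is large. All metrics constructed below are regular.

Integrating (C3) along a segment gives
$$W_\theta\preceq e^{\mu|\theta-\theta'|}W_{\theta'}. \tag{2}$$

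**Definition 2.** A plant is *elementary* if it has $3p+1$ states and $2p$ inputs, the entries of $A_0,\dots,A_p,B$ lie in $\{0,\pm1,\pm2\}$, and $(A_\theta,B)$ is controllable for every $\theta\in\Theta$.

For such a plant, (C1) is strictly solvable at every $\theta$, and a partition of unity gives $\mu^*<\infty$. Only the size of the gradient is in question.

We use the following known results.

* **(F1)** Some language is decidable in deterministic time $2^{O(n)}$ but not $O(2^n)$, and P $\neq$ EXPTIME. Truth of quantified Boolean formulas is PSPACE-complete [15].
* **(F2)** Every language decidable in time $2^{O(n)}$ is accepted by an alternating Turing machine using space $O(n)$ [16].
* **(F3)** Every language in EXPTIME has a probabilistic polynomial-time referee, exchanging private messages with two players, with the following property. On members, the first player has a randomized strategy that keeps the rejection probability at most $1/3$ against every opponent. On nonmembers, the second player has one that keeps it at least $2/3$ against every opponent. See [17], and also [18, Sec. 1.3].
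* **(F4)** A real $\mu$-Lipschitz function on a subset of a metric space has a $\mu$-Lipschitz extension to the whole space [19].

## III. Main Result

### A. Overview

We first show that an elementary plant can impose linear inequalities on the diagonal of $W_\theta$ at exponentially many points. We then use (C3) to couple these points, which yields the lower bounds. Finally, we give an upper bound by gridding.

### B. Encoding Inequalities in a Metric

A *program* has inputs ranging over $\{0,1\}$, followed by gates. Each gate computes $1$, $-s$, $s/2$, $s+s'$ or $ss'$ from earlier values $s,s'$. All values must remain in $[-1,1]$. The size counts inputs, gates and outputs. Programs simulate Boolean circuits with constant overhead, and they compute $2^{-2^j}$ with $j+2$ gates.

**Definition 3.** A *selection problem* is the set of outputs of a program whose outputs are triples
$$(P,a,b)\in[-1,1]^d\times[0,1]^k\times[0,1]^k,\qquad b\ne0.$$
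A *$\mu$-selection* is a map $w:[-1,1]^d\to\mathbb R^k_{>0}$ with every $\ln w_j$ $\mu$-Lipschitz. It is *strict* if $a^\top w(P)<b^\top w(P)$ for all triples. It has *slack $\sigma$* if $a^\top w(P)\le e^\sigma b^\top w(P)$ for all triples.

We describe a triple as the inequality $a^\top w\le b^\top w$ imposed at $P$. On inputs that encode no inequality, our programs output the harmless triple $(0,0,e_1)$.

**Proposition 1.** Given a selection problem with a program of size $N$ and an integer $\nu\ge0$, put $\varepsilon=2^{-2^\nu}$ and $p=N+\nu+1$. One can construct, in time polynomial in $p$, an elementary plant with $p$ parameters and the following properties.

1. An arccm with constant $\mu$ yields a $\mu$-selection with slack $2\mu p\varepsilon$.
2. Let $\chi\ge\max(\mu,1/\varepsilon)$. Suppose a $\mu$-selection satisfies $1\le w_j\le\chi$ for all $j$ and $(b-a)^\top w(P)\ge1/\chi$ for all triples. Then there is a $\chi^{O(p)}$-regular arccm with constant $\mu+1/\chi$.

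In particular, a strict $\mu$-selection implies $\mu^*\le\mu$.

*Proof.* **Construction.** The parameters are
$$\theta=(\varepsilon_0,\dots,\varepsilon_\nu,\;y,\;P,\;\beta,\;\alpha),$$
where $y$ has one coordinate for each input or gate, and $\alpha,\beta\in\mathbb R^k$. We attach one equation to each parameter.

* The equations $2\varepsilon_0=1$ and $\varepsilon_{i+1}=\varepsilon_i^2$ force $\varepsilon_\nu=\varepsilon$.
* An input has the equation $y_j^2=\varepsilon_\nu y_j$.
* The five gate types have the equations $y_j=\varepsilon_\nu$, $y_j=-y_i$, $2y_j=y_i$, $y_j=y_i+y_l$ and $\varepsilon_\nu y_j=y_iy_l$.
* The outputs have the equations $\varepsilon_\nu P_i=y_{P_i}$, $\alpha_j^2=\varepsilon_\nu y_{a_j}$ and $\beta_j^2=\varepsilon_\nu y_{b_j}$. Here the subscript of $y$ names the variable holding that output.

Let $Z\subset\Theta$ be the solution set. At its points, $y$ is $\varepsilon$ times a run of the program, $P$ is the output of that run, and
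$$\alpha_j=\pm\varepsilon\sqrt{a_j},\qquad\beta_j=\pm\varepsilon\sqrt{b_j}.$$
All runs and all signs occur.

Write $\bar\theta=(1,\theta)$. Define a $2p\times(p+1)$ matrix $Q_\theta$, affine in $\theta$, by its action on $\omega=(\omega_0,\dots,\omega_p)$. The first $p$ rows give $\omega_i-\theta_i\omega_0$. The others come from the $p$ equations, on replacing the monomials $1$, $\theta_i$, $\theta_i\theta_l$ by $\omega_0$, $\omega_i$, $\theta_i\omega_l$. Thus $\ker Q_\theta$ is spanned by $\bar\theta$ if $\theta\in Z$, and is trivial otherwise.

Let $J$ act on $\mathbb R^{p+1}$ by moving the $\beta$ block to the position of the $\alpha$ block and setting all other coordinates to zero. Then $J^2=0$. The plant is
$$\dot x_1=Fx_1+G_\theta x_2,\qquad\dot x_2=u, \tag{3}$$
with $F=-2J^\top$ and $G_\theta^\top=Q_\theta(I-J)$. Its dimensions and entries are as in Definition 2. The kernel of $G_\theta^\top$ is trivial off $Z$, and on $Z$ it is spanned by
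$$\xi_\theta=\bar\theta+J\bar\theta.$$
An uncontrollable mode would make some $\xi_\theta$ an eigenvector of the nilpotent matrix $J$. But $J\xi_\theta=J\bar\theta\ne0$, since $b\ne0$. So the plant is elementary. For every positive definite $X$,
$$\xi_\theta^\top(FX+XF^\top+2X)\xi_\theta=2\big(\|\bar\theta\|_X^2-\|J\bar\theta\|_X^2\big). \tag{4}$$

**Part 1.** Let $X_\theta$ be the $x_1$ block of $W_\theta$. Testing (C1) on $(\xi_\theta,0)$ and using (4) gives $\|\bar\theta\|_{X_\theta}\le\|J\bar\theta\|_{X_\theta}$ on $Z$.

Let $\theta(P)$ be the point with the forced values of the $\varepsilon_i$, the given $P$, and $y=0$, $\alpha=\beta=0$. Let $w_j(P)$ be the diagonal entry of $X=X_{\theta(P)}$ in position $\alpha_j$. By (2), $w$ is a $\mu$-selection. Every point of $Z$ with output $P$ lies within $p\varepsilon$ of $\theta(P)$, so
$$\|\bar\theta\|_X^2\le e^{2\mu p\varepsilon}\|J\bar\theta\|_X^2.$$
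Fix a run and average over the signs in $\alpha$ and $\beta$. The left side averages to at least $\varepsilon^2a^\top w(P)$, and $\|J\bar\theta\|_X^2$ averages to $\varepsilon^2b^\top w(P)$. This proves part 1.

**Part 2.** Extend $\ln w$ beyond the cube by clipping its argument, and mollify. We may then assume that $w$ is smooth, with margin $1/(2\chi)$ in place of $1/\chi$. Put
$$X_\theta=\operatorname{diag}\Big(\frac{\varepsilon^2}{4(p+1)\chi}I,\;w(P)\Big),\qquad S_\theta=FX_\theta+X_\theta F^\top+2X_\theta,$$
with $w(P)$ in the $\alpha$ positions. By (4), $\xi_\theta^\top S_\theta\xi_\theta\le-\varepsilon^2/(2\chi)$ on $Z$. We claim that some $\rho=\chi^{O(p)}$ satisfies
$$S_\theta-2\rho\,G_\theta G_\theta^\top\preceq-\rho^{-1}I\quad\text{on }\Theta. \tag{5}$$

It suffices to test (5) on $\xi=(I+J)\omega$ with $\|\omega\|_\infty=1$ and $\omega_0\ge0$. Then $G_\theta^\top\xi=Q_\theta\omega$. The function $(\theta,\omega)\mapsto\xi^\top S_\theta\xi$ and its Lipschitz constant are bounded by $(p\chi)^{O(1)}$. Let $\zeta=\chi^{-Cp}$ for a large absolute constant $C$.

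Suppose $\|Q_\theta\omega\|\le\zeta$. The first $p$ rows give $\omega_0\ge1-\zeta$ and $\|\omega-\bar\theta\|_\infty\le2\zeta$. The other rows show that all equations hold up to $O(\zeta)$. Now compare $\theta$ with an exact solution, one coordinate at a time.

For an input or a coordinate of $\alpha$ or $\beta$, choose the nearest root of the corresponding monic quadratic. The distance to it is at most the square root of the residual. Every other equation multiplies the accumulated error by $O(1/\varepsilon)$. Inputs depend only on $\varepsilon_\nu$, and nothing depends on $\alpha$ or $\beta$, so any chain of dependencies contains at most two square roots. Hence $\theta$ lies within $\chi^{O(p)}\zeta^{1/4}$ of $Z$. For large $C$ this gives $\xi^\top S_\theta\xi\le-\varepsilon^2/(4\chi)$.

If instead $\|Q_\theta\omega\|>\zeta$, the second term in (5) contributes at most $-2\rho\zeta^2$. A large $\rho=\chi^{O(p)}$ gives (5) in both cases.

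Now set
$$W_\theta=\begin{bmatrix}X_\theta&-\rho G_\theta\\-\rho G_\theta^\top&\Omega I\end{bmatrix}. \tag{6}$$
The nonzero block on the left of (C1) is the left side of (5). Apply the congruence by $\operatorname{diag}(X_\theta,\Omega I)^{-1/2}$. It turns $W_\theta$ into $I+E$ and $\nabla_{\theta_i}W_\theta$ into $\Lambda+E'$, where
$$\|\Lambda\|\le\mu,\qquad\|E\|,\|E'\|\le\chi^{O(p)}\Omega^{-1/2}.$$
A large $\Omega=\chi^{O(p)}$ therefore gives $W_\theta\succ0$ and (C3) with constant $\mu+1/\chi$. Multiplying $W$ by a scalar of size $\chi^{O(p)}$ makes it $\chi^{O(p)}$-regular.

For the last assertion, rescale a strict selection so that $w_j\ge1$, and let $\chi\to\infty$. ∎

Each inequality of a selection problem involves a single point. The next step removes that restriction.

**Definition 4.** A *sparse system* has positive unknowns $\phi(v)$, $v\in\{\pm1\}^m$, and inequalities
$$\phi(v_1)+\phi(v_2)\le2^j\big(\phi(v_3)+\phi(v_4)\big),\qquad j\in\{-70,\dots,70\}. \tag{7}$$
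A Boolean circuit recognizes the tuples $(v_1,\dots,v_4,j)$ that occur. A *$\tau$-solution* satisfies (7) with each right side multiplied by $e^\tau$.

Labels may repeat. Thus (7) can compare one unknown with a multiple of another, or with the sum or mean of two others.

**Proposition 2.** Let a sparse system have a circuit of size $N_0$. Let $D\ge16$ be a power of two, and put $\mu_0=D\ln2$. One can construct in polynomial time a selection problem of size $O(N_0+m+\log D)$, in which each $a$ and each $b$ has at most two nonzero entries, such that the following hold for all $\delta>0$ and $\sigma\ge0$.

1. A solution with $\max\phi/\min\phi\le2^D$ yields a $(\mu_0+\delta)$-selection with $1\le w_j\le e^{O(m(\mu_0+\delta))}$ and $(b-a)^\top w(P)\ge\min(\delta,1)$ for all triples.
2. A $(\mu_0+\delta)$-selection with slack $\sigma$ yields an $(18m\delta+6\sigma)$-solution.

*Proof.* Take $d=4m$ and eight components $w_i^\pm$, $i=1,\dots,4$. Let $H_i(v)$ be the point with $v$ in its $i$th block and zeros elsewhere. A vertex $P=(v_1,\dots,v_4)$ satisfies
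$$|P-H_i(v)|=3m+|v_i-v|. \tag{8}$$
Put $\gamma=2^{-6mD}=e^{-6m\mu_0}$ and impose the following.

* (a) $w_i^+\le w_i^-$ at each $H_i(v)$.
* (b) $w_i^-\le\gamma w_l^+$ at each $(v,v,v,v)$, for all $i,l$.
* (c) $w_1^-+w_2^-\le2^j\gamma\,(w_3^++w_4^+)$ at $(v_1,\dots,v_4)$, for each inequality (7).

The program reads four labels and a constant number of further bits. Computing $\gamma$ takes $O(m+\log D)$ gates, and $2^j\gamma\le1$. This gives the size bound. Write $\mu=\mu_0+\delta$.

For part 1, prescribe at the points $H_i(v)$ and at the vertices $P$ the values
$$w_i^-(H_i(v))=\phi(v),\qquad w_i^-(P)=e^{-3m\mu}\phi(v_i),$$
$$w_i^+(H_i(v))=e^{-\delta}\phi(v),\qquad w_i^+(P)=e^{3m\mu-\delta}\phi(v_i).$$
The function $\ln\phi$ varies by at most $\mu_0$, and distinct labels are at least $2$ apart. By (8), the logarithms of the prescribed values are $\mu$-Lipschitz. Extend them by (F4). Inequalities (a)–(c) hold with a factor of at least $e^\delta$ to spare. The cube has diameter $8m$, so a common rescaling gives the stated bounds.

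For part 2, put $\phi_i(v)=w_i^-(H_i(v))$. By (8) and (a), each vertex satisfies
$$w_i^-(P)\ge e^{-3m\mu}\phi_i(v_i),\qquad w_i^+(P)\le e^{3m\mu+\sigma}\phi_i(v_i).$$
Let $K=e^{6m\delta+2\sigma}$. Then (b) gives $\phi_i\le K\phi_l$ for all $i,l$, and (c) gives
$$\phi_1(v_1)+\phi_2(v_2)\le K2^j\big(\phi_3(v_3)+\phi_4(v_4)\big).$$
Hence $\phi_1$ satisfies (7) up to the factor $K^3$. ∎

To combine the propositions, fix $\delta$ and take the least $\nu$ with $2(\mu_0+\delta)p\varepsilon\le\delta$. The resulting plant satisfies
$$\begin{aligned}\text{a solution with }\max\phi/\min\phi\le2^D\text{ exists}&\ \Longrightarrow\ \mu^*\le\mu_0,\\ \text{no }24m\delta\text{-solution exists}&\ \Longrightarrow\ \mu^*\ge\mu_0+\delta.\end{aligned} \tag{9}$$

### C. Lower Bounds

**Theorem 1.** There is $c>0$ such that no deterministic algorithm decides in time $O(2^{cp})$ whether an elementary plant has an arccm with a given rational constant $\mu$ of $O(p)$ bits. This holds even under the promise $|\mu^*-\mu|\ge1/p$.

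*Proof.* Take the language in (F1). By (F2) it has a one-tape alternating machine with space $O(n)$ and binary branching. Let $T=2^{O(n)}$ bound the number of configurations.

A *node* is a configuration together with a time in $\{0,\dots,T\}$. Halting nodes are leaves. Ill-formed nodes, and nonhalting nodes at time $T$, are rejecting leaves. Backward induction classifies every node as accepting or rejecting. Use an unknown $\phi(v)$ for each node and further unknowns $\psi_0,\dots,\psi_{T+2}$. With $v',v''$ the successors of $v$, impose:

* $\phi(v)\le\phi(v')+\phi(v'')$ at existential nodes;
* $\phi(v)\le\phi(v')$ and $\phi(v)\le\phi(v'')$ at universal nodes;
* $\phi(v)\le\psi_0$ at rejecting leaves;
* $2^{70}\psi_i\le\psi_{i+1}$ for $0\le i\le T+1$, and $\psi_{T+2}\le\phi(\mathrm{start})$.

Labels have $m=O(n)$ bits. Recognizing an inequality takes only local tape checks, comparisons and increments, so $N_0=O(n)$.

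If the machine accepts, set $\psi_i=2^{70i}$. Set $\phi=\psi_{T+2}$ on accepting nodes and $\phi=1$ on all remaining labels. This is a solution, so we take for $D$ the least power of two above $70(T+2)$.

If the machine rejects, there is no solution even after all right sides are multiplied by $2^{34}$. Indeed, induction gives $\phi(v)\le2^{35(T+1-t)}\psi_0$ for a rejecting node at time $t$. Thus $\psi_{T+2}\le2^{35(T+2)}\psi_0$, whereas the chain of $\psi_i$ gives $\psi_{T+2}\ge2^{36(T+2)}\psi_0$.

Apply (9) with $\delta=1/(4m)$. Then $\nu=O(\log n)$ and $8m<p\le C_1n$ for a constant $C_1$, so $\delta>2/p$. Choose a rational $\mu$ of $O(p)$ bits between $\mu_0+1/p$ and $\mu_0+\delta-1/p$. An arccm with constant $\mu$ exists exactly when the machine accepts. The reduction takes polynomial time, so an algorithm with $c=1/(2C_1)$ would contradict (F1). ∎

The constant $\mu$ in this proof is exponentially large, and the relative gap is exponentially small. Intractability persists without either feature.

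**Theorem 2.** Fix $\eta\in(0,1]$. Given an elementary plant and a rational $\mu\in[1,p]$ of $O(\log p)$ bits, it is EXPTIME-hard to distinguish the following cases.

* **Yes:** there is a $2^{p^2}$-regular arccm with constant $\mu$.
* **No:** $\mu^*>(1+p^{-\eta})\mu$.

In particular, no deterministic polynomial-time algorithm always returns a number in $[\mu^*,(1+p^{-\eta})\mu^*]$.

*Proof.* Take a referee from (F3). By padding, it uses $T$ coins and $T$ rounds, where $T$ is polynomial in the input length and exceeds a suitable constant. In each round it sends one question bit to each player and receives one answer bit from each.

Write $s,t\in\{0,1\}^{2T}$ for the views of the first and second player, and $r\in\{0,1\}^T$ for the coins. Put $R(t,s,r)=1$ if, given these coins and answers, the referee asks exactly these questions and rejects. Otherwise put $R(t,s,r)=0$.

Use unknowns $\phi(h)$ for strings $h$ of even length at most $2T$, and $\psi(g)$ for prefixes $g$ of strings $tsr$. Impose
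$$\phi(h)\le\phi(hq0)+\phi(hq1)\quad(q=0,1), \tag{10}$$
$$\phi(s)\le\psi(tsr)\ \text{ if }R(t,s,r)=1,\qquad \operatorname{op}_g\big(\psi(g0),\psi(g1)\big)\le\psi(g), \tag{11}$$
$$2\psi(\emptyset)\le\phi(\emptyset). \tag{12}$$
Here $\operatorname{op}_g$ is the maximum if the bit after $g$ is an answer of the second player, the mean if it is a coin, and the sum otherwise. A maximum is written as two inequalities. This is a sparse system with $m=O(T)$ and a circuit of polynomial size.

A strategy of the first player has *realization weights* $\phi(h)$: the probability of giving the answers in $h$ when asked its questions [14]. They satisfy $\phi(\emptyset)=1$ and (10) with equality. Against a deterministic opponent, the rejection probability is
$$\sum_{t\text{ consistent with the opponent}}\ \sum_s2^{-T}\sum_rR(t,s,r)\phi(s).$$
By backward induction, its maximum over opponents is $\psi(\emptyset)$ for the least nonnegative $\psi$ satisfying (11).

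On a member, mix the strategy of (F3) with uniformly random answers, giving the latter weight $1/20$. Then $\phi\ge2^{-T}/20$. Put
$$\psi(tsr)=R(t,s,r)\phi(s)+2^{-3T}/20$$
and define the other values of $\psi$ by equality in (11). There are $3T$ levels of sums, so
$$\psi(\emptyset)\le\tfrac13+\tfrac1{20}+\tfrac1{20}<\tfrac12.$$
Give unused labels the value $1$. We obtain a solution with all values in $[2^{-3T-5},2^{3T+1}]$, so $D=O(T)$ suffices.

On a nonmember, suppose there is a $\tau$-solution with $\tau=1/(32T)$, and normalize $\phi(\emptyset)=1$. Let the first player answer $i$ after $hq$ with probability $\phi(hqi)/(\phi(hq0)+\phi(hq1))$. By (10), the realization weight of each view $s$ is at most $e^{T\tau}\phi(s)$. By (11) and (12), every opponent achieves a rejection probability of at most
$$e^{(6T+1)\tau}\psi(\emptyset)\le\tfrac12e^{(6T+2)\tau}\le\tfrac12e^{1/4}<\tfrac23.$$
This contradicts (F3).

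Pad the program of Proposition 2 with idle gates so that $p\ge T^{4/\eta}$, and apply (9) with $\delta=\tau/(24m)$. Choose $\mu\in[\mu_0+\delta/4,\mu_0+\delta/2]$ with $O(\log p)$ bits. On a nonmember,
$$\mu^*/\mu-1\ge\delta/(2\mu)=\Omega(T^{-3}),$$
which exceeds $p^{-\eta}$. On a member, use Proposition 2(1) with $\delta/8$ in place of $\delta$. Minimality of $\nu$ gives $1/\varepsilon=p^{O(1)}$, so Proposition 1(2) applies with some $\chi=2^{O(T^2)}p^{O(1)}$ satisfying $\chi\ge8/\delta$. The resulting arccm has constant at most $\mu$. It is $2^{p^2}$-regular because $T^2\le\sqrt p$ and $p$ is large. ∎

One might accept a very conservative adaptation speed in return for a fast computation. Unless P = PSPACE, that does not help.

**Theorem 3.** For elementary plants, it is PSPACE-hard to distinguish $\mu^*\le1$ from $\mu^*\ge2^{2^{p/3}}$.

*Proof.* Take a quantified Boolean formula with $m$ variables. Its partial assignments $h\in\{\pm1\}^j$, $0\le j\le m$, form a tree in which each node is true or false. Let $t=4^{-m}/8$ and $\ell=2^{-2^s}$, with $s$ chosen below. Place $h$ at
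$$H(h)=(\ell^2h_1,\ell^3h_2,\dots,\ell^{j+1}h_j,0,\dots,0)\in[-1,1]^m.$$
Use a reference component $w_*$, one component for the root, and one for each pair (depth, last sign). Write $w_{[h]}$ for the component assigned to $h$, and put
$$U_h=\ell^{-j}\big(w_{[h]}/w_*-1\big).$$
Impose at $H(h)$:

* $U_h\le U_{h+}+U_{h-}+t$ if the next quantifier is existential;
* $U_h\le U_{h+}+t$ and $U_h\le U_{h-}+t$ if it is universal;
* $U_h\le t$ if $h$ is a false leaf.

To obtain triples, multiply by $\ell^{j+1}w_*$, move negative terms across, and halve. For example, before halving, the first inequality reads
$$\ell w_{[h]}+2w_*\le w_{[h+]}+w_{[h-]}+(\ell+t\ell^{j+1})w_*. \tag{13}$$
At the root also impose $\frac34w_*\le\frac12w_{[\emptyset]}$, that is, $U_\emptyset\ge1/2$.

The program has size $s$ plus a polynomial in the length of the formula. Apply Proposition 1 with $\nu=s+\lceil\log_2(m+3)\rceil$, so that $\varepsilon\le\ell^{m+3}$. Put $\mu=\ell^{-1/2}$ and $\sigma=2\mu p\varepsilon$. Taking $s$ to be a sufficiently large polynomial ensures
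$$p\le3(s-1),\qquad8\mu\ell\le t,\qquad10\sigma\ell^{-m-1}\le t.$$

Suppose the formula is true. Set $w_*=1$. At $H(h)$ and at the position of the parent of $h$, set $w_{[h]}=1+\ell^j$ if $h$ is true and $w_{[h]}=1$ otherwise. Distinct nodes sharing a component have different parents, so their prescribed points are at least $2\ell^j$ apart. By (F4), these values extend to a strict $1$-selection. Hence $\mu^*\le1$.

Suppose the formula is false and an arccm with constant $\mu$ exists. It yields a $\mu$-selection with slack $\sigma$. We show by backward induction that every false node of depth $j$ satisfies
$$U_h(H(h))\le2t\,4^{m-j}\le\tfrac14.$$
For a false child $h'$ of $h$, the ratio $w_{[h']}/w_*$ is at most $2$ at $H(h')$. Moving to $H(h)$ multiplies it by at most $e^{2\mu\ell^{j+2}}$, so $U_{h'}$ increases by at most $8\mu\ell\le t$.

At a false node, some imposed inequality involves no true child. In the form (13), its right side is at most $5w_*$. The slack therefore adds at most $10\sigma\ell^{-j-1}\le t$ to the bound on $U_h$. This gives $2t$ at a leaf. At an inner node it gives
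$$2\big(2t\,4^{m-j-1}+t\big)+2t\le2t\,4^{m-j}.$$
The root inequality now requires $3/2\le5e^\sigma/4$, which is false. Thus $\mu^*\ge\mu=2^{2^{s-1}}\ge2^{2^{p/3}}$. ∎

### D. Offline Computation

A sufficiently fine grid gives an upper bound for regular metrics.

**Proposition 3.** Let $\mu\ge0$, $\kappa\ge1$ and $\epsilon\in(0,1]$ be rational, and let $L\ge2$ be an integer bound on $\sum_{i\ge1}\|A_i\|$. There is an algorithm that succeeds whenever (1) has a $\kappa$-regular arccm with constant $\mu$, and whose success implies $\mu^*\le\mu+\epsilon$. Its running time is $(\kappa L(1+\mu)/\epsilon)^{O(p)}$ times a polynomial in the input length.

*Proof.* Let the spacing $h$ be the largest power of two below $\epsilon/(16\kappa L(1+\mu)^2)$. At all grid points $v$, and for all ordered pairs of neighbors $v,v'$, require
$$\begin{gathered}\tfrac12I\preceq W_v\preceq2\kappa I,\qquad \Pi(A_vW_v+W_vA_v^\top+2W_v)\Pi\preceq-\tfrac12\Pi,\\ \pm(W_{v'}-W_v)\preceq h(\mu+\epsilon/2)W_v.\end{gathered} \tag{14}$$
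We have $e^{\mu h}-1\le h(\mu+\epsilon/16)$. By (2), the samples of a $\kappa$-regular arccm satisfy (14) with margin at least $h\epsilon/4$, measured on the range of $\Pi$ for the projected inequality. The feasible set then contains a ball whose radius has polynomially many bits, and the ellipsoid method [20] finds a solution in the stated time.

Conversely, interpolate a solution of (14) multilinearly. Replacing $A_v$ by $A_\theta$ within a cell costs at most $4\kappa Lh\le1/4$, so (C1) holds with a margin. Each edge quotient $\pm(W_{v'}-W_v)/h$ is bounded by $\mu+\epsilon/2$ times either endpoint, and hence by that multiple of any convex combination of the endpoints. Thus (C3) holds almost everywhere with constant $\mu+\epsilon/2$. Extension by clipping and a sufficiently fine mollification give an arccm. ∎

The problem in Theorem 2 is therefore solvable in time $2^{O(p^3)}$, and so it is **EXPTIME-complete**.

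*Remark 2.* Consider the same promise problem, a $\kappa$-regular solution versus none, with (C3) deleted. The grid inequalities then decouple, and the problem is in coNP. If $W$ must instead be constant, one can guess it and check all vertices of $\Theta$, so the problem is in $\Sigma_2^{\mathrm P}$. Both extremes lie in the polynomial hierarchy. EXPTIME-hardness arises from a finite, positive gradient bound.

## IV. Illustrative Example

The transport of values in Proposition 2 is already visible with one parameter. Take a plant of the form (3) with
$$F=\begin{bmatrix}4&-4\\-4&4\end{bmatrix},\qquad G_\theta=\begin{bmatrix}2(1+\theta)&1-\theta\\-(1+\theta)&-2(1-\theta)\end{bmatrix}.$$
The matrix $G_\theta$ is singular only at $\theta=1$ and $\theta=-1$. Its left kernels there are spanned by $(1,2)$ and $(2,1)$. For the $x_1$ block $X(\theta)$ of an arccm, (C1) gives
$$4X_{22}(1)\le X_{11}(1),\qquad4X_{11}(-1)\le X_{22}(-1).$$
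The function $\ln(X_{11}/X_{22})$ is $2\mu$-Lipschitz and must rise by $\ln16$ over an interval of length $2$. Hence $\mu\ge\ln2$. For $\mu>\ln2$, the choice $X=\operatorname{diag}(e^{\mu\theta},e^{-\mu\theta})$ satisfies both inequalities strictly. Compactness gives (5) for large $\rho$, and (6) then shows that $\mu^*=\ln2$.

Now take any arccm with constant $\ln2+\delta$. The two endpoint inequalities and (2) give
$$4e^{-2\delta}X_{11}(-1)\le X_{11}(1)\le4e^{2\delta}X_{11}(-1).$$
Condition (C1) leaves the scale of the metric free at each parameter. A nearly optimal gradient bound forces that scale to be copied from one endpoint to the other, up to a known factor.

## V. Conclusion

At a prescribed rate, the convex conditions for an arccm cannot be decided in deterministic time subexponential in the number of parameters. Their optimal gradient constant is also hard to approximate. The grid in [1] therefore has no general, efficient and nearly lossless replacement.

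These are worst-case statements about computing the certificate, for plants whose state and input dimensions grow with $p$. They do not say that the plants are hard to control. The metrics may also be badly conditioned: Theorem 2 bounds the condition number by $2^{p^2}$, while Theorems 1 and 3 assert no bound. We leave open whether constant-factor approximation of $\mu^*$ is possible in polynomial space.

## VI. Appendix

The appendix of [1] replaces the metric by a general control Lyapunov function with the same gradient bound. We show that Theorem 1 survives this change.

**Definition 5.** A *Lyapunov certificate with constant $\mu$* is a $C^1$ function $V_\theta(x)$, bounded above and below by positive multiples of $\|x\|^2$, such that
$$\inf_u\nabla_xV_\theta^\top(A_\theta x+Bu)\le-2V_\theta,\qquad|\nabla_{\theta_i}V_\theta|\le\mu V_\theta\quad(i=1,\dots,p).$$

An arccm gives the certificate $x^\top W_\theta^{-1}x$. A function as in the appendix of [1], with exponent $2$ and rate $k_3/k_2\ge2$, gives one on setting the reference and the estimation error to zero.

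**Theorem 4.** For the constant $c$ of Theorem 1, no deterministic algorithm running in time $O(2^{cp})$ distinguishes elementary plants having an arccm with a given constant $\mu$ of $O(p)$ bits from those having no Lyapunov certificate with that constant.

*Proof.* Use the instances of Theorem 1. It suffices to show that a certificate with constant $\mu\le\mu_0+\delta$ forces the machine to accept. Define a norm on $\mathbb R^{p+1}$ by
$$\mathcal N_\theta(\xi)=\sup_{x\ne0}\frac{|\xi^\top x_1|}{\sqrt{V_\theta(x)}}.$$
The gradient bound gives $\mathcal N_\theta\le e^{\mu|\theta-\theta'|/2}\mathcal N_{\theta'}$.

Fix $\theta\in Z$ and $0<\lambda<1$. A partition of unity, as in [21], gives a smooth feedback away from the origin with $\dot V_\theta\le-2\lambda V_\theta$. Every maximal trajectory tends to the origin. Along it,
$$\frac{d}{dt}\,\xi_\theta^\top x_1=-2(J\bar\theta)^\top x_1.$$
Integration gives
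$$|\xi_\theta^\top x_1(0)|\le2\lambda^{-1}\mathcal N_\theta(J\bar\theta)\sqrt{V_\theta(x(0))}.$$
Letting $\lambda\uparrow1$ yields $\mathcal N_\theta(\xi_\theta)\le2\mathcal N_\theta(J\bar\theta)$. For $\mathcal N=\mathcal N_{\theta(P)}$ it follows that
$$\mathcal N(\xi_\theta)\le2e^{\mu p\varepsilon}\mathcal N(J\bar\theta).$$

Let $w_j(P)=\mathcal N(e_{\alpha_j})^2$, where $e_{\alpha_j}$ is the coordinate vector in position $\alpha_j$. This is a $\mu$-selection. Apply the last inequality with both signs of $\alpha_j$, keeping the other coordinates fixed. The triangle inequality gives
$$\sqrt{a_jw_j(P)}\le2e^{\mu p\varepsilon}\sum_i\sqrt{b_iw_i(P)}.$$
Both $a$ and $b$ have at most two nonzero entries, so $w$ has slack $\ln16+\delta$. By Proposition 2(2), the sparse system is solvable after its right sides are multiplied by
$$16^6e^{24m\delta}=2^{24}e^6<2^{34}.$$
The proof of Theorem 1 excludes this when the machine rejects. ∎
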